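# Kernel-Smoothed Scores without Early Stopping: A Depinning Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model driven by the empirical score ends on a training point. Convolving that score with a Gaussian kernel mitigates this, but the known error bounds stop the sampler early. We determine what it generates when it is run to the end. For $N$ samples on a compact $k$-dimensional manifold and a kernel of variance $h=N^{-\gamma}$, $0<\gamma<2/k$, there is a sharp transition at $\gamma=2/(k+2)$, or at $\gamma=10/11$ for curves. With a narrower kernel, the sampling noise of the score pins the trajectories, and the output converges weakly to the data distribution. With a wider kernel, the trajectories slide down an explicit potential built from density and curvature, and the output generically condenses on finitely many points. The unstopped sampler is therefore consistent when the variance of its drift dominates the bias, and generically inconsistent when the bias dominates. Both effects are very slow. After projection on the manifold, the output stays accurate in total variation down to times $\exp(-N^c)$, and we find the sharp exponent $c$ outside an intermediate range of bandwidths. For $k\ge5$ and a suitable bandwidth, the critical sample size at sampling time $t$ is of order $(\log 1/t)^{k/2}$.

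## 1 Introduction

A denoising diffusion turns noise into data by following the score of a noised distribution while the noise level $t$ decreases to zero [1]. If the score is computed exactly from $N$ training points, the sampler returns one of them.

Gabriel, Ged, Han Veiga and Schertzer [2] study a simple remedy, the *mollified score*: the empirical score is convolved with a Gaussian kernel of variance $h$. For data on a $k$-dimensional linear subspace, and with the sampling noise replaced by its Gaussian limit, they bound the Kullback–Leibler error at time $t$, apart from initialization, by a multiple of

$$\frac{h^2}{t}+\frac{\log(1/t)}{Nh^{k/2}}.\tag{1}$$

They conclude that smoothing permits a smaller sampling time. However, (1) can only be small when $t\gg N^{-4/k}$, and their Gaussian approximation requires $\sqrt t$ to exceed the spacing of the data. This leaves a natural question: *if the mollified sampler is never stopped, where does it end, and how long does it remain correct on the way?*

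One might expect that the better the kernel suppresses the variance of the score, the better the final samples. We prove the opposite. At small times the drift is a fixed vector field divided by $t$. Since $\int_0 dt/t$ diverges, even a tiny bias along the manifold has enough time to move all the mass. It is stopped only if the sampling noise makes the landscape rough enough.

### 1.1 Our contributions

**Terminal law.** For every dataset, the sampler converges to a critical point of the smoothed squared distance to the data (Proposition 1).

**Slow drift.** On the scale $\log(1/t)\asymp(h^2+N^{-2/k})^{-1}$, wide kernels transport the data distribution along an explicit gradient flow (Theorem 2).

**Depinning transition.** Our main result identifies the bandwidth exponent that separates consistency from condensation at $t=0$ (Theorem 3).

**Smallest sampling time.** The projected output loses its accuracy in total variation only at stretched-exponentially small times (Theorem 4).

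All results concern the actual mollified score, with no Gaussian approximation. Proofs are in Appendix A.

## 2 Related works

**Score smoothing.** The closest work is [2], which introduces the sampler studied here and writes its drift as the score of a density, the LED-KDE. Scarvelis et al. [3] average the score over finitely many perturbations and obtain barycenters of training points. Chen [4] solves the dynamics for evenly spaced points on a line, with a window that shrinks with $t$. Farghly et al. [5] treat curved manifolds, using the log-smoothed density at a positive time as a proxy for the output. Yao and Paulin [6] note that this density need not be the law of the sampler, and they observe collapse under heavy smoothing. These works do not determine the large-sample terminal law for random data.

**Terminal behavior.** Convergence to the training set is known for the empirical score and for mild perturbations of it [7, 8]. Liao [9] extends it to score errors $O(t^{-a})$ with $a<1$, and shows by example that it can fail at order $1/t$. Mollification produces an error of this critical order. Li et al. [10] show that score errors too small to affect the support can distort the density on it arbitrarily. We identify the distortion caused by smoothing.

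**Tools.** Logarithmic time is used for the empirical score in [8]. The link between curvature and derivatives of the squared distance is classical [11], and shifts by the mean curvature are familiar in manifold fitting [12]. The power $p^{-2/k}$ comes from random quantization [13]. We use a slow–fast reduction in the spirit of [14], and Łojasiewicz's argument [15] in its perturbed form [16]. The word *depinning* is borrowed from the physics of random media [17].

## 3 Mathematical Background

**Mollified reverse diffusion.** Let $X_t=X_0+B_t$ in $\mathbb R^d$, with $X_0\sim p_*$ and $B$ a Brownian motion. Its law $p_t$ has score $(m_t(x)-x)/t$, where $m_t(x)=\mathbb E[X_0\mid X_t=x]$. Given an i.i.d. dataset $D=\{x_1,\dots,x_N\}$, set

$$m_t^N(x)=\frac{\sum_i x_i e^{-|x-x_i|^2/2t}}{\sum_i e^{-|x-x_i|^2/2t}},\qquad \tilde m^N_t=\mathcal G_h\star m_t^N,\qquad \tilde s_t^N(x)=\frac{\tilde m_t^N(x)-x}{t},$$

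where $\mathcal G_h$ is the Gaussian kernel with covariance $h\,\mathrm{Id}$. The sampler of [2] is

$$d\tilde Y_u=\tilde s^N_{T-u}(\tilde Y_u)\,du+d\bar B_u,\qquad \tilde Y_0\sim\mathcal N(0,T\,\mathrm{Id}).$$

We write $\tilde q_t$ for the law of $\tilde Y_{T-t}$ given $D$. Limits of quantities that depend on $D$ hold in probability as $N\to\infty$. We use total variation, $\mathrm{TV}$, and the bounded-Lipschitz distance $d_{\rm BL}$, which metrizes weak convergence.

**Data manifold and bandwidth.** Except in Proposition 1, we assume the following.

**Assumption 1.** *The law $p_*$ has a smooth positive density, also written $p_*$, on a smooth compact connected submanifold $\mathcal M\subset\mathbb R^d$ without boundary, of dimension $k\ge1$.*

**Assumption 2.** *We have $T\to\infty$ and $h=N^{-\gamma+o(1)}$ with $0<\gamma<2/k$. Moreover $h^2/(h^2+N^{-2/k})$ has a limit $\theta$.*

The condition $\gamma<2/k$ says that the kernel covers many data points. The limit $\theta$ equals $1$ if $\gamma<1/k$ and $0$ if $\gamma>1/k$.

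We write $\pi$ for the nearest-point projection on $\mathcal M$, which is defined almost everywhere. The second fundamental form is $\mathrm{II}$, with Hilbert–Schmidt norm $|\mathrm{II}|$ and trace $H$.

## 4 The Mollified Sampler as a Descent in a Random Valley

As $t\to0$, the field $t\tilde s_t^N$ tends to $-\nabla\Phi$, where

$$\Phi=\mathcal G_h\star\tfrac12\operatorname{dist}(\cdot,D)^2.$$

In the time variable $\log(1/t)$, the sampler is a gradient descent on $\Phi$ with an exponentially decaying perturbation.

**Proposition 1.** *For every finite dataset and all $h,T>0$, the process $\tilde Y_u$ converges almost surely, as $u\uparrow T$, to a critical point of $\Phi$.*

Let $\tilde q_0$ be the law of the limit. Here is an informal picture of $\Phi$, made precise in Lemmas 5 and 8. Define

$$\varepsilon=h^2+N^{-2/k},\qquad \mu=\frac{N^{-2/k}}{\sqrt{Nh^{1+k/2}}},\tag{2}$$

and, on $\mathcal M$,

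$$V=(1-\theta)\,c_k\,p_*^{-2/k}-\frac\theta4|\mathrm{II}|^2,\qquad c_k=\tfrac12\Gamma(1+2/k)\,\omega_k^{-2/k},\tag{3}$$

where $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

The function $\Phi$ has a steep valley near $\{y+\frac h2H(y):y\in\mathcal M\}$. Along the valley floor, its mean is $\varepsilon V$ up to a constant and smaller terms. Its random part has slopes of order $\mu$ that vary over distances $\sqrt h$. Thus $\varepsilon$ measures the bias of the tangential force, and $\mu$ its standard deviation.

Two exponents compare these quantities:

$$\gamma_j=\max\Big\{\frac{2}{k+2j},\ \frac{2(k+4)}{k(k+2j+8)}\Big\},\qquad j=1,2.\tag{4}$$

The ratio $\mu h^{-(j-1)/2}/\varepsilon$ is polynomially small in $N$ if $\gamma<\gamma_j$, and polynomially large if $\gamma>\gamma_j$. We have $\gamma_2<\gamma_1<2/k$. Also $\gamma_1=2/(k+2)$ for $k\ge2$, and $\gamma_1=10/11$ for $k=1$.

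## 5 Bias against Variance at Vanishing Time

### 5.1 Slow drift along the manifold

Let $\phi_\tau$ be the flow of $-\nabla_{\mathcal M}V$, and let $p^{(\tau)}=(\phi_\tau)_\#p_*$.

**Theorem 2.** *Let $S_N=O(1/\varepsilon)$ and $I_N=[e^{-S_N},h]$.*

*(i) If $\gamma<\gamma_1$, then*
$$\sup_{t\in I_N}d_{\rm BL}\big(\tilde q_t,\ p^{(\varepsilon\log(1/t))}\big)\to0.$$

*(ii) If $S_N\le N^{-c}\sqrt h/\mu$ for some $c>0$, which is automatic when $\gamma<\gamma_2$, then*
$$\sup_{t\in I_N}\mathrm{TV}\big(\pi_\#\tilde q_t,\ p^{(\varepsilon\log(1/t))}\big)\to0.$$

Both $1/\varepsilon$ and $\sqrt h/\mu$ grow polynomially. So for every $\gamma$ there is $c>0$ such that the projected output converges to $p_*$ in total variation, uniformly over $\exp(-N^c)\le t\le h$. In particular, it does not memorize at these times.

### 5.2 Pinning and condensation

**Theorem 3.**

*(i) (Pinning.) If $\gamma>\gamma_1$, then $\sup_{0\le t\le h}d_{\rm BL}(\tilde q_t,p_*)\to0$.*

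*(ii) (Condensation.) If $\gamma<\gamma_1$, then $\tilde q_0(O)\to1$ for every neighborhood $O\subset\mathbb R^d$ of the critical set of $V$. Hence $\tilde q_0$ is inconsistent whenever $V$ is not constant. If $V$ is a Morse function, with local minima $y_j^*$ and basins of attraction $\mathcal B_j$, then*
$$d_{\rm BL}\Big(\tilde q_0,\ \sum_jp_*(\mathcal B_j)\,\delta_{y_j^*}\Big)\to0.$$

*(iii) If $\gamma<\gamma_2$ and $V$ is Morse, there are points $y_j^N\to y_j^*$, depending only on $D$, such that*
$$\mathrm{TV}\Big(\tilde q_0,\ \sum_jp_*(\mathcal B_j)\,\delta_{y_j^N}\Big)\to0.$$

For $k\ge2$, the transition is at $Nh^{1+k/2}\approx1$. The spectral heuristic of [2] gives $1/(Nh^{1+k/2})$ for the variance of the mollified score in the full-support case. The unstopped sampler is consistent on the side where this quantity *diverges*.

When $\theta=0$, the minima of $V$ are the modes of $p_*$. When $\theta=1$, they are the local maxima of $|\mathrm{II}|^2$, whatever the density. For example, take any smooth positive density on a noncircular ellipse, and any $\gamma<10/11$. The output concentrates at the two ends of the major axis. If $\gamma<10/13$, two atoms carry all but a vanishing part of it.

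The proof of (i) is an energy budget. The landscape offers a total drop of about $\mu\sqrt h$, plus $\varepsilon$ per unit of distance. We show that it has no long flat corridors, so that travel dissipates nearly $\mu$ per unit of distance. When $\mu\gg\varepsilon$, a trajectory must stop after a distance $\sqrt h\,N^{o(1)}$.

### 5.3 Smallest sampling time and critical dataset size

Fix $\alpha\in(0,1)$. Define the first failure time and the *lifetime* of the sampler by

$$t_*=\sup\{t\in(0,h]:\mathrm{TV}(\pi_\#\tilde q_t,p_*)>\alpha\},\qquad S_*=\log(1/t_*).$$

**Theorem 4.** *There is a constant $C$ such that, for every $c>0$, the following hold with probability tending to one.*

*(i) If $\gamma<\gamma_2$ and $V$ is Morse, then $1/(C\varepsilon)\le S_*\le C/\varepsilon$.*

*(ii) If $\gamma_2\le\gamma<\gamma_1$ and $V$ is Morse, then $N^{-c}\sqrt h/\mu\le S_*\le C/\varepsilon$.*

*(iii) If $\gamma>\gamma_1$, then $N^{-c}\sqrt h/\mu\le S_*\le N^{c}\sqrt h/\mu$.*

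*The lower bounds do not need the Morse hypothesis.*

Suppose that $k\ge5$, that $1/k<\gamma<2/(k+4)$, and that $p_*$ is Morse. Then $S_*\asymp N^{2/k}$, so the critical dataset size at sampling time $t$ is

$$N_c\asymp(\log 1/t)^{k/2}.$$

The analysis of [2] suggests $t^{-k/2}$ without smoothing, and $t^{-\beta k/2}$ with $\beta>1/2$ with smoothing. The losses differ: (1) concerns the ambient divergence, while we measure the law along the manifold. Some such choice is needed on a curved manifold, because the valley is displaced from $\mathcal M$ by $hH/2$.

## 6 Discussion

Mollification postpones the failure of the sampler from polynomial to stretched-exponential times. It also changes the way the sampler fails. With a wide kernel, the limit has a bounded number of clusters, however large the dataset. With a narrow kernel, the residual sampling noise holds the mass in place and preserves the large-scale distribution.

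Three questions remain open. 1. What happens at $\gamma=\gamma_1$? 2. What is the exact lifetime for $\gamma_2\le\gamma\le\gamma_1$? 3. Do trained networks, whose effective bandwidth depends on $t$, show a similar drift?

**Limitations.** 1. The manifold and the dimensions are fixed as $N\to\infty$. 2. The convolution and the SDE are exact, and $h$ does not vary with $t$. 3. The results are asymptotic, and we report no experiments.

# Appendix

## A Proofs

### A.1 Notation and geometry

The constants $C,c>0$ do not depend on $N$, and $\ell$ denotes a factor of the form $C\log^CN$. All three may change from line to line. We write $u\lll v$ if $u\le N^{-c}v$ for large $N$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Put

$$r_0=N^{-1/k},\qquad r=r_0\log^2N,\qquad t_1=\sqrt{h\varepsilon},\qquad\sigma=\mu\sqrt h.$$

Assumption 2 gives

$$r^2\lll h,\qquad\varepsilon\lll t_1\lll h,\qquad\mu\lll\sqrt h.\tag{5}$$

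Fix a small $\rho>0$, and let $\mathcal T_j=\{x:\operatorname{dist}(x,\mathcal M)\le j\rho\}$ for $j=1,2,3$. Set $\eta=\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ and $\nu(x)=x-\pi(x)$. Let $P_y$ be the orthogonal projection on $T_y\mathcal M$, and define $A_\nu$ on this space by $\langle A_\nu u,v\rangle=\langle\mathrm{II}(u,v),\nu\rangle$.

Near $\mathcal T_3$, we have $\nabla\eta=\nu$ and $D\pi=(I-A_\nu)^{-1}P_{\pi(x)}$. Hence

$$\Delta\eta=d-k-\langle H,\nu\rangle-\operatorname{tr}A_\nu^2+O(|\nu|^3).$$

On $\mathcal M$, this function is constant and has gradient $-H$. The tangential trace of its Hessian is therefore $|H|^2$, while the normal trace is $-2|\mathrm{II}|^2$. Thus

$$\nabla\Delta\eta=-H,\qquad\Delta^2\eta=|H|^2-2|\mathrm{II}|^2\qquad\text{on }\mathcal M.\tag{6}$$

For $x\in\mathcal T_3$, $y=\pi(x)$ and $z\in\mathcal M$, let

$$g(x,z)=\tfrac12|x-z|^2-\eta(x)=\tfrac12|z-y|^2-\langle\nu,z-y\rangle.$$

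Since $|\langle\nu,z-y\rangle|\le C\rho|z-y|^2$, we have

$$\tfrac14|z-y|^2\le g(x,z)\le|z-y|^2.\tag{7}$$

The Hessian of $g(x,\cdot)$ at $y$ is $I-A_\nu$. The Morse lemma with parameters gives charts centered at $y$, with uniformly bounded derivatives, in which $g=|v|^2/2$. In such a chart, the density of $p_*$ is $\bar p(x)$ plus a linear term plus $O(|v|^2)$, where

$$\bar p(x)=p_*(y)\det(I-A_\nu)^{-1/2}.$$

Odd terms integrate to zero. So, uniformly on $\mathcal T_3$ and for small $u$ and $t$,

$$p_*\{g(x,\cdot)\le u\}=\omega_k\,\bar p(x)\,(2u)^{k/2}(1+O(u)),\tag{8}$$

$$\int e^{-g/t}dp_*\asymp t^{k/2},\qquad\Big|\int(z-y)e^{-g/t}dp_*\Big|+\int|z-y|^2e^{-g/t}dp_*\le Ct^{1+k/2}.\tag{9}$$

### A.2 Proof of Proposition 1

In this subsection, $t_1$ may be any time in $(0,T)$. Let

$$U_t=-t\log\sum_ie^{-|\cdot-x_i|^2/2t},\qquad U_0=\tfrac12\operatorname{dist}(\cdot,D)^2,\qquad\Phi_t=\mathcal G_h\star U_t.$$

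Then $t\tilde s^N_t=-\nabla\Phi_t$ and $0\le U_0-U_t\le t\log N$. Consequently

$$\|D^j(\Phi_t-\Phi)\|_\infty\le C\,t\,h^{-j/2}\log N,\qquad j=1,2.\tag{10}$$

The function $\Phi$ is real analytic and coercive. Its gradient is Lipschitz, being the identity minus the Gaussian convolution of a bounded map.

The process $W_t=\bar B_{T-t}-\bar B_T$, $t\le t_1$, is a Brownian motion independent of $\tilde Y_{T-t_1}$. Put $t=t_1e^{-s}$ and $Z_s=\tilde Y_{T-t}-W_t$. Then

$$\dot Z_s=-\nabla\Phi(Z_s)+E_s(Z_s),\qquad E_s(x)=\nabla\Phi(x)-\nabla\Phi_t(x+W_t).\tag{11}$$

Almost surely $|W_t|=O(t^{1/3})$. Hence $|E_s(Z_s)|\le\beta_s:=\beta_0e^{-s/3}$ for some random $\beta_0>0$. For any such $\beta_0$, the energy $\mathcal E_s=\Phi(Z_s)+\frac32\beta_s^2$ satisfies

$$-\dot{\mathcal E}_s\ \ge\ |\nabla\Phi|^2-\beta_s|\nabla\Phi|+\beta_s^2\ \ge\ \tfrac14(|\nabla\Phi|+\beta_s)^2\ \ge\ \tfrac14(|\nabla\Phi|+\beta_s)\,|\dot Z_s|,\tag{12}$$

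where $\nabla\Phi$ is evaluated at $Z_s$. So $Z$ is bounded, and it has an accumulation point $z$ with $\nabla\Phi(z)=0$ and $\Phi(z)=\mathcal E_\infty$.

Łojasiewicz's inequality for analytic functions [15] states that $|\Phi-\Phi(z)|^\vartheta\le C|\nabla\Phi|$ in a ball around $z$, for some $\vartheta\in[\frac12,1)$. At late times spent in this ball, it gives $(\mathcal E_s-\mathcal E_\infty)^\vartheta\le C(|\nabla\Phi|+\beta_s)$. By (12),

$$|\dot Z_s|\le-C\frac d{ds}(\mathcal E_s-\mathcal E_\infty)^{1-\vartheta}.$$

Starting from a late time at which $Z_s$ is close to $z$, the remaining path is too short to leave the ball. It therefore has finite length and converges to $z$. Since $W_t\to0$, the sampler has the same limit. ∎

### A.3 The landscape

For a finite set $\mathcal X\subset\mathcal M$, define

$$R_{\mathcal X}(x)=\mathbf 1_{\mathcal T_3}(x)\min\Big\{r^2,\min_{z\in\mathcal X}g(x,z)\Big\},\qquad\xi_{\mathcal X}=\mathcal G_h\star(R_{\mathcal X}-\mathbb ER_D).$$

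Write $\xi=\xi_D$ and $\Psi=\frac\theta8\Delta^2\eta+(1-\theta)c_k\bar p^{-2/k}$. The symbol $o_{C^j}(\varepsilon)$ denotes a function whose $C^j(\mathcal T_2)$ norm is $o(\varepsilon)$.

**Lemma 5.** *With probability tending to one, the following hold on $\mathcal T_2$:*

$$\Phi=\eta+\tfrac h2\Delta\eta+\varepsilon\Psi+\xi+o_{C^2}(\varepsilon),$$

$$|D^j\xi|\le\ell\sigma h^{-j/2}\quad(j=0,1,2),\qquad|D^2\Phi|\le C,\qquad|D^3\Phi|\le Ch^{-1/2}.$$

*Proof.* A ball of radius $r/2$ centered on $\mathcal M$ misses $D$ with probability at most $e^{-cNr^k}$, which is negligible. By a union bound over a net, we may assume that every point of $\mathcal M$ is within $r$ of $D$. Then $U_0=\eta+R_D$ on $\mathcal T_3$, by (7).

The complement of $\mathcal T_3$ contributes $O(e^{-c/h})$ to the convolution and its derivatives on $\mathcal T_2$. Taylor's formula gives

$$\mathcal G_h\star\eta=\eta+\tfrac h2\Delta\eta+\tfrac{h^2}8\Delta^2\eta+O(h^3)\quad\text{in }C^3(\mathcal T_2).$$

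Since $|D^j\mathcal G_h\star R_D|\le Cr^2h^{-j/2}$, the bounds on $D^2\Phi$ and $D^3\Phi$ follow.

*Mean.* On $\mathcal T_3$, we have $\mathbb ER_D=\int_0^{r^2}(1-p_*\{g\le u\})^Ndu$. For $b>0$,

$$\int_0^\infty(1-bu^{k/2})_+^N\,du=b^{-2/k}\,\Gamma(1+2/k)\,\kappa_N,\qquad\kappa_N=\frac{\Gamma(N+1)}{\Gamma(N+1+2/k)}\sim N^{-2/k}.$$

If $b$ is bounded below, the range $u>r^2$ contributes a negligible amount. By (8), we get $\mathbb ER_D=\kappa_Nc_k\bar p^{-2/k}+O(r^4)$. After convolution, the remainder has $C^2$ norm $O(r^4/h)=o(\varepsilon)$. This proves the expansion of $\Phi$.

*Fluctuations.* For $x\in\mathcal T_2$ and $z\in\mathcal M$,

$$\int_{x'\in\mathcal T_3,\ |\pi(x')-z|\le3r}|D_x^j\mathcal G_h(x,x')|\,dx'\le Cr^kh^{-(k+j)/2}e^{-c|z-\pi(x)|^2/h}.\tag{13}$$

Indeed, the integrand is at most $Ch^{-(d+j)/2}e^{-|x-x'|^2/4h}$. Half of the exponent, integrated over a normal fiber, gives $Ch^{(d-k)/2}$. The other half gives the last factor in (13), because $\pi$ is Lipschitz on $\mathcal T_3$ and $r^2\le h$.

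Adding a point $z$ to $\mathcal X$ changes $R_{\mathcal X}(x')$ by at most $r^2$, and only where $|\pi(x')-z|\le2r$. It therefore changes each entry of $D^j\xi_{\mathcal X}(x)$ by at most

$$\chi(z)=Cb_je^{-c|z-\pi(x)|^2/h},\qquad b_j=r^{k+2}h^{-(k+j)/2}.$$

Reveal $x_1,\dots,x_N$ in order. The $i$-th increment of the Doob martingale of this entry is at most $\chi(x_i)+\mathbb E\chi(x_i)$ in absolute value. So it is bounded by $Cb_j$, and its conditional variance is at most $Cb_j^2h^{k/2}$.

Freedman's inequality [18] states that a martingale with increments bounded by $b$, and conditional variances summing to at most $v$, deviates by $u$ with probability at most $2e^{-u^2/(2v+2bu)}$. Take

$$u=b_j\sqrt{Nh^{k/2}}\,\log N\le\ell\sigma h^{-j/2}.$$

The probability is then negligible. A union bound over a polynomially fine net, together with $|D^{j+1}\xi|\le Cr^2h^{-(j+1)/2}$, makes the bound uniform. ∎

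### A.4 Proof of Theorem 2

We first show that the sampler is accurate down to time $t_1$.

**Lemma 6.** $\sup_{t_1\le t\le T}\mathrm{TV}(\tilde q_t,p_t)\to0$.

*Proof.* The drift differs from that of the exact reversed process by $(\tilde m_t^N-m_t)/t$, which is at most $C/t$. By Girsanov's theorem, every divergence $\mathrm{KL}(p_t\|\tilde q_t)$ with $t\ge t_1$ is at most

$$\frac{\mathbb E|X_0|^2}{2T}+\frac12\int_{t_1}^\infty\mathbb E_{X_t}|\tilde m_t^N(X_t)-m_t(X_t)|^2\,\frac{dt}{t^2}.$$

By Pinsker's inequality, it suffices to show that the mean of the integral tends to zero.

Fix a small $t_0$. The map $m_t^N$ is $C/t$-Lipschitz, and it converges to $m_t$ by the law of large numbers. So the range $t\ge t_0$ contributes $o(1)$ by dominated convergence.

Now let $t_1\le t\le t_0$ and $x\in\mathcal T_3$. Write $m_t^N(x)-\pi(x)=\mathsf A/\mathsf B$, where $\mathsf A$ and $\mathsf B$ are the empirical means of $(z-\pi(x))e^{-g/t}$ and $e^{-g/t}$. By (9),

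$$\mathbb E\mathsf B\asymp t^{k/2},\qquad\mathbb E|\mathsf A|^2\le C(t^{k+2}+t^{1+k/2}/N),\qquad|m_t(x)-\pi(x)|\le Ct.$$

Chernoff's bound gives $\mathbb P(\mathsf B<\mathbb E\mathsf B/2)\le e^{-cNt^{k/2}}$, which is negligible. Hence

$$\mathbb E|m_t^N(x)-\pi(x)|^2\le C(t^2+t^{1-k/2}/N).$$

On $\mathcal T_2$ we have $|\mathcal G_h\star\pi-\pi|\le Ch$, so Jensen's inequality gives

$$\mathbb E|\tilde m_t^N(x)-m_t(x)|^2\le C(t^2+t^{1-k/2}/N+h^2).$$

Also $\mathbb P(X_t\notin\mathcal T_2)\le Ct^2$. The range $[t_1,t_0]$ thus contributes at most

$$C\big(t_0+(Nt_1^{k/2})^{-1}+h^2/t_1\big)=Ct_0+o(1).$$

Letting $t_0\to0$ finishes the proof. ∎

**Standing reduction.** By Lemma 6, we may replace $\tilde Y_{T-t_1}$ by $\bar y+\sqrt{t_1}\,\mathsf n$, where $\bar y\sim p_*$, $\mathsf n\sim\mathcal N(0,\mathrm{Id})$, $W$ and $D$ are independent. This changes the law of the whole remaining path by $o(1)$ in total variation.

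By Brownian scaling, with probability tending to one,

$$|\mathsf n|\le\log N,\qquad|W_{t_1e^{-s}}|\le\sqrt{t_1}\,e^{-s/3}\log N\quad\text{for all }s\ge0.$$

In all arguments about trajectories, we fix such a noise and a dataset satisfying Lemma 5. We regard $Z_s$ as a function of $\bar y$. The estimates are uniform in these choices.

We have $Z_0=\bar y+v$, where $v$ does not depend on $\bar y$. By (10) and Lemma 5, there is $\zeta=\ell\sqrt{t_1/h}\lll1$ such that

$$|v|+h\le\zeta\sqrt h,\qquad|E_s|\le\zeta\sqrt h\,e^{-s/3},\qquad|DE_s|\le\zeta e^{-s/3}\quad\text{on }\mathcal T_1.\tag{14}$$

**Slow and fast coordinates.** Let $w(x)=\nu(x)-\frac h2H(\pi(x))$, a normal vector at $\pi(x)$. By (6),

$$\nabla\Delta\eta=-H\circ\pi+Q\nu,\qquad Q(x)=\int_0^1D^2\Delta\eta(\pi(x)+u\nu(x))\,du.$$

With $K=\frac\theta4Q\,(H\circ\pi)+\nabla\Psi$, Lemma 5 becomes

$$\nabla\Phi=w+F,\qquad F=\tfrac h2Qw+\varepsilon K+\nabla\xi+o_{C^1}(\varepsilon).\tag{15}$$

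On $\mathcal M$, the matrix $Q$ is symmetric and $Qu=-D_uH$ for tangent vectors $u$. Hence $P_yQH=-\frac12\nabla_{\mathcal M}|H|^2$. The terms in $|H|^2$ then cancel by (6), which leaves $P_yK(y)=\nabla_{\mathcal M}V(y)$.

Consequently, $D\pi\,K-(\nabla_{\mathcal M}V)\circ\pi$ is a smooth matrix field applied to $\nu=w+\frac h2H\circ\pi$. Since $\varepsilon\le h$, we obtain

$$D\pi\,F=\varepsilon(\nabla_{\mathcal M}V)\circ\pi+\Theta,\qquad\Theta=hQ_Nw+D\pi\,\nabla\xi+o_{C^1}(\varepsilon),\tag{16}$$

where $Q_N$ is bounded in $C^1$.

Put $y_s=\pi(Z_s)$ and $w_s=w(Z_s)$. The map $D\pi$ kills normal vectors, and $Dw$ fixes them. So (11) reads

$$\dot w_s=-w_s+\big[Dw\,(E_s-F)\big](Z_s),\qquad\dot y_s=-\varepsilon\nabla_{\mathcal M}V(y_s)+\big[D\pi\,E_s-\Theta\big](Z_s).\tag{17}$$

**Lemma 7.** *(a) The path $Z$ stays in $\mathcal T_1$, and for all $s\ge0$,*

$$|w_s|\le C\zeta\sqrt h\,e^{-s/3}+C\varepsilon+\ell\mu,$$

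$$|\dot y_s+\varepsilon\nabla_{\mathcal M}V(y_s)|\le C\zeta\sqrt h\,e^{-s/3}+\ell\mu+o(\varepsilon).$$

*(b) Let $j\in\{0,1\}$. If $\varepsilon S=O(1)$ and $S\mu h^{-j/2}\lll1$, then $\sup_{s\le S}\|y_s-\phi_{\varepsilon s}\|_{C^j(\mathcal M)}\to0$.*

*Proof.* (a) While $Z_s\in\mathcal T_1$, equations (14), (15) and (17) give

$$\tfrac d{ds}|w_s|\le-(1-Ch)|w_s|+C\zeta\sqrt h\,e^{-s/3}+C\varepsilon+\ell\mu.$$

Also $|w_0|\le C\zeta\sqrt h$. Integration gives the first bound, which prevents an exit from $\mathcal T_1$. The second bound follows from (16) and (17).

(b) Extend $\nabla_{\mathcal M}V$ to a smooth compactly supported field on $\mathbb R^d$. For $j=0$, the error term in (a) has integral $o(1)$ on $[0,S]$. Gronwall's lemma applies with the bounded factor $e^{C\varepsilon S}$.

For $j=1$, let a prime denote the derivative in $\bar y$. Choose a constant $M\ge2+\sup_{s\le S}\|\phi'_{\varepsilon s}\|_\infty$, and work up to the first time at which $\|Z_s'\|_\infty=M$. Initially $|w_0'|+|y_0'-\mathrm{id}|\le C(|v|+h)$. Differentiating the first equation of (17) gives

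$$\tfrac d{ds}|w_s'|\le-(1-Ch)|w_s'|+CM\big(h|w_s|+\zeta e^{-s/3}+\varepsilon+\ell\mu h^{-1/2}\big).$$

Therefore $|w_s'|\le C(\zeta e^{-s/3}+\varepsilon+\ell\mu h^{-1/2})=o(1)$.

By (16), the derivative of the last term in the second equation of (17) is at most $C\zeta e^{-s/3}+\ell\mu h^{-1/2}+o(\varepsilon)$. Its integral on $[0,S]$ is $o(1)$. Gronwall's lemma and the case $j=0$ give $y_s'-\phi_{\varepsilon s}'\to0$ uniformly.

Finally, $Z_s=y_s+\frac h2H(y_s)+w_s$, so $\|Z_s'\|_\infty\le M-1$ for large $N$. The stopping time is therefore not reached before $S$. ∎

*Proof of Theorem 2.* For $t=t_1e^{-s}$, we have $\tilde Y_{T-t}=Z_s+W_t$ and $\varepsilon s=\varepsilon\log(1/t)+o(1)$.

Under (i), Lemma 7 shows that $\bar y\mapsto\tilde Y_{T-t}$ is uniformly close to $\phi_{\varepsilon\log(1/t)}$.

Under (ii), the map $\bar y\mapsto\pi(\tilde Y_{T-t})$ is $C^1$-close to this diffeomorphism, which ranges over a compact family. It is therefore a diffeomorphism too. By the change-of-variables formula, the two push-forwards of $p_*$ have uniformly close densities.

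Averaging over the noise proves both claims for $t\le t_1$. For $t\in[t_1,h]$, use Lemma 6 and the same argument with the map $\bar y\mapsto\bar y+\sqrt t\,\mathsf n$. ∎

### A.5 Absence of flat corridors

In this subsection the dataset is random again. Let $\delta=N^{-a}$, where $a>0$ is fixed and sufficiently small, and let $\lambda=\sqrt h\log N$. Define

$$\mathcal F=\{y\in\mathcal M:|\nabla_{\mathcal M}\xi(y)|\le\delta\mu/2\},\qquad\mathcal F^+=\{y\in\mathcal M:|\nabla_{\mathcal M}\xi(y)|\le\delta\mu\}.$$

**Lemma 8.** *Fix $m$. For all $y_1,\dots,y_m\in\mathcal M$ at mutual distances at least $5\lambda$,*

$$\mathbb P(y_1,\dots,y_m\in\mathcal F^+)\le\ell\sqrt N\,\delta^{km}.$$

*Proof.* Let $\mathcal X$ be a Poisson process of intensity $Np_*$. It has exactly $N$ points with probability at least $c/\sqrt N$, and is then distributed as $D$. So it suffices to prove the bound for $\xi_{\mathcal X}$, without the factor $\sqrt N$.

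Up to a deterministic vector and a uniformly negligible error, $\nabla_{\mathcal M}\xi_{\mathcal X}(y)$ equals

$$\Xi(y)=P_y\int_{|x-y|\le\lambda}\frac{x-y}h\,\mathcal G_h(y,x)\,R_{\mathcal X}(x)\,dx.\tag{18}$$

This vector depends only on $\mathcal X\cap B(y,2\lambda+2r)$. Hence the $\Xi(y_i)$ are independent, and it remains to show that

$$\sup_{v\in T_y\mathcal M}\mathbb P(|\Xi(y)-v|\le2\delta\mu)\le\ell\delta^k.\tag{19}$$

*Independent cells.* Take a maximal $10r$-separated set $\{z_i\}$ in $\mathcal M\cap B(y,\sqrt h)$, and let $\mathcal C_i=\mathcal M\cap B(z_i,r_0)$. Condition on the part $\mathcal X_0$ of $\mathcal X$ outside these cells. The functions

$$\psi_i=R_{\mathcal X_0}-R_{\mathcal X_0\cup(\mathcal X\cap\mathcal C_i)}$$

are then independent and take values in $[0,r^2]$. They are supported in the disjoint sets $\{|\pi(x)-z_i|\le3r\}$, and $R_{\mathcal X}=R_{\mathcal X_0}-\sum_i\psi_i$.

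Thus $\Xi(y)$ is a constant minus $\sum_i\Xi_i$, where $\Xi_i$ is (18) with $\psi_i$ in place of $R_{\mathcal X}$. By (13), for small $a$,

$$|\Xi_i|\le Cb_1\le\ell\mu(Nh^{k/2})^{-1/2}\lll\delta\mu.\tag{20}$$

*Variance in every direction.* Fix a unit vector $u\in T_y\mathcal M$. At least $c(\sqrt h/r)^k$ indices satisfy $\langle u,z_i-y\rangle\ge\sqrt h/2$. For such an index, and for $x\in B(y,\lambda)$ in the support of $\psi_i$,

$$\langle u,x-y\rangle\ge\sqrt h/2-3r-C\lambda\sqrt h\ge\sqrt h/4.$$

Here we used $|\langle u,\nu(x)\rangle|\le C|\pi(x)-y|\,|\nu(x)|$.

With probability at least $c$, the cell is empty, and then $\Xi_i=0$. With probability at least $c$, it contains a point within $r_0/10$ of $z_i$. In that case (7) gives $\psi_i(x)\ge r_0^2/5-r_0^2/25$ for all $x\in\mathcal T_3$ with $|\pi(x)-z_i|\le r_0/10$. The part of this set where $|\nu|\le\sqrt h$ lies in $B(y,3\sqrt h)$ and has $\mathcal G_h(y,\cdot)$-mass at least $cr_0^kh^{-k/2}$. So $\langle u,\Xi_i\rangle\ge cr_0^{k+2}h^{-(k+1)/2}$.

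For every $\mathcal X_0$, we conclude that

$$\sum_i\operatorname{Var}\langle u,\Xi_i\rangle\ge c(\sqrt h/r)^k\,r_0^{2k+4}h^{-k-1}=\frac{c\mu^2}{Nr^k}\ge\frac{\mu^2}\ell.\tag{21}$$

*Small balls.* Esseen's inequality [19] states that, for a random vector $\Xi$ in $\mathbb R^k$ and $b>0$,

$$\sup_v\mathbb P(|\Xi-v|\le b)\le C_kb^k\int_{|u|\le1/b}|\mathbb Ee^{\mathrm i\langle u,\Xi\rangle}|\,du.$$

Take $b=2\delta\mu$, and let $\hat\Xi_i$ be a conditionally independent copy of $\Xi_i$. For $|u|\le1/b$, (20) gives $|\langle u,\Xi_i-\hat\Xi_i\rangle|\le1$. Therefore

$$|\mathbb Ee^{\mathrm i\langle u,\Xi_i\rangle}|^2=\mathbb E\cos\langle u,\Xi_i-\hat\Xi_i\rangle\le1-\tfrac23\operatorname{Var}\langle u,\Xi_i\rangle.$$

By (21), the integrand in Esseen's inequality is at most $e^{-\mu^2|u|^2/\ell}$. This proves (19) conditionally on $\mathcal X_0$, and hence unconditionally. ∎

On the event of Lemma 5, the field $\nabla_{\mathcal M}\xi$ is Lipschitz with constant $\ell_0\mu/(4\sqrt h)$, for a fixed factor $\ell_0=C\log^CN$. Put

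$$\lambda_-=\delta\sqrt h/\ell_0,\qquad\lambda_+=\sqrt h\log^2N.$$

The field varies by at most $\delta\mu/4$ over a distance $\lambda_-$. In particular, $\mathcal F^+$ contains the $\lambda_-$-neighborhood of $\mathcal F$ in $\mathcal M$.

**Lemma 9.** *With probability tending to one, every connected subset of $\mathcal F$ has diameter less than $\lambda_+$. Moreover, $p_*(\mathcal F^+)\to0$.*

*Proof.* Fix $m>2/a$ and a maximal $\lambda_-$-separated net of $\mathcal M$. Call an $m$-tuple of net points *admissible* if its mutual distances lie in $[5\lambda,3\lambda_+]$. The number of admissible tuples is at most

$$C\lambda_-^{-k}(\lambda_+/\lambda_-)^{k(m-1)}\le\ell h^{-k/2}\delta^{-km}.$$

By Lemma 8, the expected number that lie entirely in $\mathcal F^+$ is at most $\ell\sqrt N\,h^{-k/2}\le N^2$.

Suppose that the event of Lemma 5 holds, and that a connected set $\mathcal S\subset\mathcal F$ has diameter at least $\lambda_+$. The distances from some point of $\mathcal S$ to its other points cover $(0,\lambda_+/2]$. For each $1\le i\le m$, choose points of $\mathcal S$ at the distances $7i\lambda+3n\lambda_-$, for all integers $0\le n\le\lambda/(3\lambda_-)$.

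Replace each chosen point by a nearest net point. These net points are distinct and lie in $\mathcal F^+$. Selecting one for each $i$ gives an admissible tuple. So there are at least $(\lambda/3\lambda_-)^m\ge\delta^{-m}$ admissible tuples in $\mathcal F^+$. By Markov's inequality, this has probability at most $N^{2-am}\to0$.

For the second claim, integrate Lemma 8 against $p_*^{\otimes m}$, and use the trivial bound for tuples that are not separated:

$$\mathbb E\big[p_*(\mathcal F^+)^m\big]\le\ell\sqrt N\,\delta^{km}+Cm^2\lambda^k\to0.\qquad∎$$

### A.6 Proof of Theorem 3

**(i)** Here $\varepsilon\lll\mu$. Choose $a$ so small that, in addition,

$$\varepsilon\lll\delta^3\mu,\qquad\sqrt h+\mu/\sqrt h\lll\delta^3.\tag{22}$$

We use the standing reduction and the event of Lemma 9. Let $s_0=\log^2N$. Lemma 7(a) gives $|y_s-\bar y|\le\sqrt h$ for $s\le s_0$, and $|w_s|\le\ell\mu$ for $s\ge s_0$. By (14), we may take $\beta_s=\zeta\sqrt h\,e^{-s/3}$ in (12). This is negligible for $s\ge s_0$.

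*Force.* Let $s\ge s_0$, so that $|Z_s-y_s|\le Ch+\ell\mu$. Project (15) on $T_{y_s}\mathcal M$, and use the bound on $D^2\xi$ together with (22):

$$\begin{aligned}|\nabla\Phi(Z_s)|&\ge|\nabla_{\mathcal M}\xi(y_s)|-\ell\mu h^{-1/2}(h+\mu)-\ell h\mu-C\varepsilon\\&\ge|\nabla_{\mathcal M}\xi(y_s)|-\delta\mu/8.\end{aligned}\tag{23}$$

*Available energy.* By (15), $|\nabla(\Phi-\xi)|\le C(|w|+\varepsilon)$. Join $Z_{s_0}$ to $Z_s$ by a normal segment, then a path in $\{w=0\}$, then another normal segment. Along the two segments, $\Phi-\xi$ changes by at most $\ell\mu^2\le\sigma$. The middle path can be chosen of length at most $C|y_s-y_{s_0}|$, because $\mathcal M$ is compact and connected. Since $|\xi|\le\ell\sigma$, we get

$$\mathcal E_{s_0}-\mathcal E_s\le\ell\sigma+C\varepsilon|y_s-y_{s_0}|.\tag{24}$$

*Dissipated energy.* Suppose that $|y_s-y_{s_0}|=\Lambda:=\delta^{-3}\sqrt h$ for some $s>s_0$. Cut the path $y$ on $[s_0,s]$ each time it reaches distance $\lambda_+$ from the previous cut. There are at least $\lfloor\Lambda/\lambda_+\rfloor$ complete pieces.

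By Lemma 9, each piece visits a point outside $\mathcal F$. It has length at least $\lambda_-$ inside the ball of radius $\lambda_-$ around that point. In this ball $|\nabla_{\mathcal M}\xi|\ge\delta\mu/4$, so (23) gives $|\nabla\Phi(Z)|\ge\delta\mu/8$ at the corresponding times. Since $|\dot y|\le C|\dot Z|$, inequality (12) yields

$$\mathcal E_{s_0}-\mathcal E_s\ \ge\ c\,\frac\Lambda{\lambda_+}\,\lambda_-\,\delta\mu\ \ge\ \frac\sigma{\ell\delta}.$$

By (22) and (24), the left side is at most $\ell\sigma$. This is impossible for large $N$.

Hence $|\tilde Y_{T-t}-\bar y|\le2\Lambda$ for all $0\le t\le t_1$, and $\Lambda\to0$ by (22). Since $\bar y\sim p_*$, this proves (i) on $[0,t_1]$. Lemma 6 covers $[t_1,h]$.

**(ii)** Now $\ell\mu=o(\varepsilon)$. By Lemma 7(a), uniformly for $s\ge1/\varepsilon$,

$$\dot y_s=-\varepsilon\big(\nabla_{\mathcal M}V(y_s)+o(1)\big),\qquad|Z_s-y_s|=o(1),\tag{25}$$

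where $o(1)$ refers to $N\to\infty$. The path converges as $s\to\infty$, by the proof of Proposition 1. So (25) forces $|\nabla_{\mathcal M}V(y_\infty)|=o(1)$, which proves the first claim. If $V$ is not constant, its critical set is closed and has $p_*$-mass less than one. This gives inconsistency.

Let $V$ be Morse. The complement of $\bigcup_j\mathcal B_j$ is a finite union of stable manifolds of positive codimension, so it is null. Take compact sets $\mathcal K_j\subset\mathcal B_j$ of almost full total mass. Let $O_j$ be the component of $\{V<V(y_j^*)+b\}$ that contains $y_j^*$, with $b>0$ small.

For some $\tau\ge1$, we have $\phi_\tau(\mathcal K_j)\subset O_j$ for all $j$. By Lemma 7(b), $y_{\tau/\varepsilon}\in O_j$ whenever $\bar y\in\mathcal K_j$. On $\partial O_j$ the gradient of $V$ is bounded away from zero, so $V(y_s)$ is strictly decreasing there by (25). The path therefore never leaves $O_j$. Shrinking $O_j$ and enlarging $\mathcal K_j$ finishes the proof.

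**(iii)** By Proposition 1 and (ii), it suffices to show that $\Phi$ has at most one critical point in a small fixed neighborhood of each $y_j^*$.

Since $\gamma<\gamma_2$, we have $\nabla\xi=o_{C^1}(\varepsilon)$. At a critical point, (15) and (16) give

$$w=-F,\qquad\varepsilon(\nabla_{\mathcal M}V)\circ\pi=-\Theta.$$

Let $x$ and $\hat x$ be two critical points, with coordinates $(y,w)$ and $(\hat y,\hat w)$. The first identity gives $|w|+|\hat w|\le C\varepsilon$, and then $|w-\hat w|\le C\varepsilon|x-\hat x|$. Hence $|x-\hat x|\le2|y-\hat y|$. The second identity now gives

$$|\nabla_{\mathcal M}V(y)-\nabla_{\mathcal M}V(\hat y)|\le o(1)\,|y-\hat y|.$$

Near a nondegenerate critical point of $V$, the left side is at least $c|y-\hat y|$. So $x=\hat x$. ∎

### A.7 Proof of Theorem 4

*Lower bounds.* Choose $\tau>0$ such that $\mathrm{TV}(p^{(u)},p_*)\le\alpha/2$ for all $u\le\tau$. Theorem 2(ii) shows that, for every $c>0$,

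$$S_*\ge\min\{\tau/\varepsilon,\ N^{-c}\sqrt h/\mu\}$$

with probability tending to one. If $\gamma<\gamma_2$ and $c$ is small, the minimum is the first term. If $\gamma\ge\gamma_2$, it is the second.

*Upper bound for $\gamma<\gamma_1$.* For large fixed $\tau$, the measure $p^{(\tau)}$ gives almost all its mass to a neighborhood of the minima of $V$ that has small $p_*$-mass. By Theorem 2(i), $\mathrm{TV}(\pi_\#\tilde q_t,p_*)>\alpha$ at $t=e^{-\tau/\varepsilon}$, with probability tending to one.

*Upper bound for $\gamma>\gamma_1$.* In the proof of Theorem 3(i), the displacement never reaches $\Lambda$. So (12) and (24) give

$$\int_{s_0}^\infty|\nabla\Phi(Z_s)|^2\,ds\le\ell\sigma.$$

By (23), the total time that $y_s$ spends outside $\mathcal F$ after $s_0$ is at most $\ell\delta^{-2}\sqrt h/\mu$.

Average over $\bar y$, over the noise, and over $s\in[s_0,s_0+\delta^{-3}\sqrt h/\mu]$. This yields a time $s$ in that interval, depending only on $D$, at which $\mathbb P(y_s\in\mathcal F\mid D)\ge1-o(1)$.

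For $t=t_1e^{-s}$, we have $|\pi(\tilde Y_{T-t})-y_s|\le C|W_t|\le\lambda_-$. Hence $\pi_\#\tilde q_t(\mathcal F^+)\to1$, whereas $p_*(\mathcal F^+)\to0$ by Lemma 9. It follows that

$$S_*\le\log(1/t_1)+\log^2N+N^{3a}\sqrt h/\mu.$$

The last term dominates by (5), and $a$ is arbitrarily small. ∎
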